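# On the Highest Efficiency of Count Statistics with Finite Counters in Dense Multinomial Models

Claude

*Autonomous unpublished manuscript*

**Abstract**. We test uniformity of a multinomial distribution when the number of cells $N$ and the mean frequency $\lambda$ tend to infinity. Count statistics, such as the numbers of empty cells and of collisions, need only a few states per cell, but their efficiency in this model tends to zero. We determine how far this can be repaired. Every cell carries a copy of an arbitrary $w$-state counter, which may use a clock and randomization, and the statistic is additive over cells and time. Efficiency is measured by the squared null correlation with the chi-square statistic. It is at most $(\kappa+o(1))(w^2/\lambda)^{1/3}$, where $\kappa=\frac85\,3^{-2/3}$, and an explicit counter attains this bound if $\log^4\lambda\le w=o(\sqrt\lambda)$. For statistics that use only the final states, the best efficiency has order $(w^2/\lambda)^{2/3}$ if $\log^4\lambda\le w\le\sqrt\lambda/\log\lambda$. For collision-type statistics with bounded scores, and alternatives with relative deviations $o(\lambda^{-1/2})$, the first bound and its sharpness carry over to Pitman power and intermediate slopes.

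## 1. Introduction

Let $n$ particles be thrown one after another, independently, into $N$ cells with probabilities $p_1,\dots,p_N$. Let $I_{t,l}$ indicate that particle $t$ falls into cell $l$, and put $\eta_l=\sum_tI_{t,l}$ and $\lambda=n/N$. We test $H_0:p_l\equiv1/N$ against
$$H_1:\ p_l=\frac{1+\Delta_l}{N},\qquad \varepsilon(N)=\frac1N\sum_l\Delta_l^2>0. \tag{1.1}$$

Mirakhmedov (2022a) compares tests based on sums $S=\sum_lh(\eta_l)$ with the test based on $\chi_N^2=\lambda^{-1}\sum_l(\eta_l-\lambda)^2$. The comparison is governed by
$$\rho(S)=\operatorname{corr}_0(S,\chi^2_N),$$
which we set to zero for constant $S$. His examples include the count statistics $\mu_r$, the number of cells with $r$ particles, and $C_n$, the number of particles that fall into an occupied cell. These do not require the table of frequencies: one bit per cell is enough for $\mu_0$ and $C_n$. He finds that $\mu_0,\mu_1,\mu_2$ and $C_n$ have $\rho^2\to1$ when $\lambda\to0$, whereas all these count statistics have $\rho\to0$ in the dense model, $\lambda\to\infty$.

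Counting the first few particles is only one way to use a few states. This raises three questions.

- Can a different use of the states restore efficiency in the dense model?
- Exactly how much efficiency do $w$ states per cell allow?
- Does it help to accumulate the statistic during sampling, as one does with collisions?

A *$w$-counter* with inputs $I_1,\dots,I_n\in\{0,1\}$ is a sequence
$$M_t=\varphi_t(M_{t-1},I_t,\omega_t)\in\{1,\dots,w\}.$$
Here $M_0$ is fixed, the maps $\varphi_t$ are arbitrary, and the $\omega_t$ are independent auxiliary random variables. Cell $l$ runs its own copy $M_{t,l}$ on the inputs $I_{t,l}$, with independent $\omega_{t,l}$. Let $\mathcal S_w$ be the class of all statistics
$$S=\sum_{l=1}^N\sum_{t=1}^nf_t(M_{t-1,l},I_{t,l},\omega_{t,l}) \tag{1.2}$$
with square integrable terms. Let $\mathcal T_w\subset\mathcal S_w$ consist of the *terminal* statistics $\sum_lh(M_{n,l})$. The counter and the functions may depend on $n$ and $N$. For example, $C_n\in\mathcal S_2$ and $\mu_r\in\mathcal T_{r+2}$.

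We show that $\rho^2\le(\kappa+o(1))(w^2/\lambda)^{1/3}$ on $\mathcal S_w$ in every dense model. Thus $o(\sqrt\lambda)$ states never give positive limiting efficiency. The bound is attained, with its constant, for $\log^4\lambda\le w=o(\sqrt\lambda)$. On $\mathcal T_w$ the sharp exponent is $2/3$, for $\log^4\lambda\le w\le\sqrt\lambda/\log\lambda$.

Section 2 describes earlier work. The results are stated in Section 3, discussed in Section 4 and proved in Section 5. The Appendix lists the known facts we use.

## 2. Brief survey

Below, $c,c_0,c_1,\dots$ are positive constants, and $c$ may change from line to line. We write $x_n\ll y_n$ for $x_n=o(y_n)$, and $\|\xi\|=(E\xi^2)^{1/2}$. The symbols $P_i,E_i$ refer to $H_i$.

For an asymptotically normal sum $S=\sum h(\eta_l)$ and alternatives with $\max|\Delta_l|\ll\lambda^{-1/2}$, Mirakhmedov (2022a, Proposition 2.1 and Remark 2.2) expresses the standardized shift of the mean as $\rho\sqrt{n\lambda/2}\,\varepsilon(N)$, to first order. This determines the Pitman power. For more distant alternatives, following Ivchenko and Mirakhmedov (1995), one uses the intermediate slope
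$$e_N^\alpha(S)=-\log P_0\{S>E_1S\}.$$
Mirakhmedov (2022a) gives conditions under which $e_N^\alpha(S)\sim\frac14\rho^2n\lambda\varepsilon^2(N)$. Related results are in Mirakhmedov (2022b) and Gupta and Price (2022). These works concern functions of the final frequencies.

Uniformity testing with a limited *total* memory was studied by Diakonikolas et al. (2019), Berg et al. (2022) and Canonne and Yang (2023). There the memory may be pooled between cells, and the results give orders of magnitude. Our restriction is cell by cell, as it is for count statistics.

The closest mathematical work concerns a single counter reading $n$ coin tosses. Braverman, Garg and Woodruff (2020) proved that approximating the sum to a small multiple of $\sqrt n$ requires $n^{\Omega(1)}$ states. Braverman, Garg and Zamir (2021) proved that the number of states needed to detect a bias $n^{-\beta}$ changes from logarithmic to polynomial at $\beta=1/3$. So the exponent $1/3$ for one counter is due to them, and our recursion is in the spirit of their recursive majority without a stack.

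Our preliminary bound (5.3) plays the variance of a martingale against a second measure of its spread. This idea comes from the solution of the overhang problem by Paterson et al. (2009). The description of a martingale by potentials is that of Chacon and Walsh (1976).

To my knowledge, the exact constant for one counter and the multinomial results below are new.

## 3. New results

Put
$$c_*=4\cdot3^{-5/3}\approx0.641,\qquad \kappa=\tfrac65c_*=\tfrac85\,3^{-2/3}\approx0.769 .$$

We begin with one counter whose inputs are independent Bernoulli variables with any parameter $q\in(0,1)$. Set
$$\bar q=q(1-q),\quad \nu=n\bar q,\quad J_t=I_t-q,\quad Y_t=J_1+\dots+J_t,\quad F_t=\|E(Y_t\mid M_t)\|^2 .$$
The ratio $F_n/\nu$ is the share of the Fisher information about $q$ that the final state retains.

**Theorem 3.1.** (i) For every $\gamma>0$ there is $c(\gamma)$ such that, for all $n,q,w$ and every $w$-counter,
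$$F_n\le(c_*+\gamma)(w\nu)^{2/3}+c(\gamma).$$

(ii) If $\nu\to\infty$ and $c\log^4\nu\le w\ll\sqrt\nu$ for some fixed $c>0$, then there are $w$-counters with $F_n\sim c_*(w\nu)^{2/3}$.

In the remaining theorems $N\to\infty$, $\lambda\to\infty$ and $q=1/N$. No relation between $N$ and $\lambda$ is assumed.

**Theorem 3.2.** For every sequence $w\ge2$,
$$\sup_{S\in\mathcal S_w}\rho^2(S)\le(\kappa+o(1))\left(\frac{w^2}{\lambda}\right)^{1/3}.$$
If $\log^4\lambda\le w\ll\sqrt\lambda$, then equality holds.

**Theorem 3.3.** There are absolute constants $c_1,c_2$ such that, if $\log^4\lambda\le w\le\sqrt\lambda/\log\lambda$, then for all large $n$
$$c_1\left(\frac{w^2}{\lambda}\right)^{2/3}\le\sup_{S\in\mathcal T_w}\rho^2(S)\le c_2\left(\frac{w^2}{\lambda}\right)^{2/3}.$$

The proof of Theorem 3.2 shows that it suffices to consider the *collision-type* statistics
$$Z=\sum_{t=1}^n\sum_{l=1}^ND_t(M_{t-1,l})(I_{t,l}-q),\qquad E_0D_t(M_{t-1})=0. \tag{3.1}$$
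Each particle contributes the score $D_t$ of the cell it enters, minus the average score of all cells. Put $s^2=n^{-1}\sum_tE_0D_t^2$. We say that a sequence of such statistics has *bounded scores* if $s>0$ and $\max_{t,i}|D_t(i)|\le Bs$ for a fixed $B$. The next theorem turns the correlation bound into a statement about these tests.

**Theorem 3.4.** Let $2\le w\le\sqrt\lambda$, and let the alternatives (1.1) satisfy $\max|\Delta_l|\ll\lambda^{-1/2}$. Let $Z$ be of the form (3.1) with bounded scores, and put $\tilde Z=Z/(s\sqrt n)$ and $x_N=E_1\tilde Z$.

(i) Under $H_i$, $i=0,1$, the variable $\tilde Z-E_i\tilde Z$ is asymptotically standard normal. Moreover, $-\log P_0\{\tilde Z>x\}\sim x^2/2$ whenever $1\ll x\ll\sqrt N$.

(ii) One has
$$x_N^2\le(\kappa+o(1))\left(\frac{w^2}\lambda\right)^{1/3}\frac{n\lambda\varepsilon^2(N)}2. \tag{3.2}$$

(iii) If $\log^4\lambda\le w\ll\sqrt\lambda$, there is a statistic $Z^*$ of this kind, depending only on $n,N,w$, for which $x_N>0$ for large $n$ and equality holds in (3.2).

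**Remark 3.1.** The right side of (3.2) is $o(N)$. Hence $x_N\to\infty$ implies
$$\frac{e_N^\alpha(Z)}{n\lambda\varepsilon^2(N)}\le\frac{\kappa+o(1)}4\left(\frac{w^2}{\lambda}\right)^{1/3},$$
with equality for $Z^*$. At a fixed level $\alpha$ the power is $\Phi(x_N-u_\alpha)+o(1)$, where $\Phi$ is the standard normal distribution function and $\Phi(-u_\alpha)=\alpha$.

## 4. Concluding remarks

A counter with $w$ states can follow a centred frequency for about $w^2$ particles. This suggests cutting the sample into batches of that size per cell and adding their chi-square statistics. The sum uses a fraction of order $w^2/\lambda$ of all pairs of particles, and its $\rho^2$ equals that fraction. In the range of Theorem 3.2, the optimum is of the order of its cube root.

The optimal counter ignores most of its input. It moves over a range much wider than $w$, divided into windows that are served in turn. It counts only while its own window is being served, so the clock identifies the window. The rest of the time it keeps a coarsely rounded position. In the range $[-b,b]$, the point $z$ is served with frequency proportional to $1-z^2/b^2$.

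Theorems 3.2 and 3.3 bound the correlation without any regularity assumption. We convert correlation into power only under the assumptions of Theorem 3.4. The following questions remain open:

- the best efficiency for $w\ll\log^4\lambda$, and its limit for $w\sim c\sqrt\lambda$;
- the exact constant in Theorem 3.3.

## 5. Proofs

Throughout, $a=(w\nu)^{1/3}$, and $\mathcal F_t$ is generated by all inputs and auxiliary variables up to time $t$.

**Proof of Theorem 3.1 (i).** Let $h=h(M_n)$ have mean zero. The martingale $g_t=E(h\mid\mathcal F_t)$ is a function of $M_t$. For each pair $j=(t,i)$ with $\pi_j=P\{M_{t-1}=i\}>0$, put
$$d_j=E(h\mid M_{t-1}=i,I_t=1)-E(h\mid M_{t-1}=i,I_t=0).$$
There are at most $nw$ such pairs, and $EhJ_t=\bar q\sum_i\pi_{t,i}d_{t,i}$.

*Step 1: potentials.* Between $g_{t-1}$ and $g_t$ insert the variables
$$g_{t-1}+d_{t,M_{t-1}}J_t\,\mathrm I\{M_{t-1}\le i\},\qquad i=1,\dots,w.$$
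The last of them is $E(g_t\mid\mathcal F_{t-1},I_t)$. To each variable $g$ in the resulting sequence attach its potential $x\mapsto E|g-x|$. The potentials are convex, 1-Lipschitz and equal to $|x|$ outside a bounded set. By Jensen's inequality they increase from $|x|$ to $U(x)=E|h-x|$. Also $\int(U-|x|)\,dx=\|h\|^2$.

Step $j=(t,i)$ adds a tent function with a base of length $|d_j|$. Its slope has absolute value $2\pi_j(1-q)$ over a length $q|d_j|$, and $2\pi_jq$ over a length $(1-q)|d_j|$. Thus its area $v_j$, and half the integral of its squared slope $\mathcal E_j$, are
$$v_j=\bar q\pi_jd_j^2,\qquad \mathcal E_j=2\bar q\pi_j^2|d_j|. \tag{5.1}$$
In particular $\sum v_j\le\|h\|^2$.

*Step 2: an energy inequality.* Let $V_r$ be the potential of the uniform law on $[-r,r]$. It equals $(x^2+r^2)/2r$ on this interval and $|x|$ outside it. For consecutive potentials $U_0\le U_1$, put $y_i=(U_i-V_r)_+$ and $\zeta=y_1-y_0\ge0$. Since $\zeta$ vanishes on $\{U_1\le V_r\}$ and $U_1$ is convex, integration by parts gives
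$$\frac12\int\left(y_1'^2-y_0'^2+\zeta'^2\right)=\int y_1'\zeta'=\int(U_1-V_r)'\zeta'\le\frac1r\int_{-r}^r\zeta .$$
Say that step $j$ *lies above* $V_r$ if $U_0\ge V_r$ on the base of its tent. In that case $\zeta$ is the tent itself. Summing over all consecutive pairs, we get
$$\sum_{j\text{ above }V_r}\mathcal E_j\le\frac1r\int_{-r}^r(U-V_r)_+-\frac12\int_{\{U>V_r\}}(U'-V_r')^2. \tag{5.2}$$

The same computation with $|x|$ in place of $V_r$ has $2\zeta(0)$ on the right. It gives $\sum\mathcal E_j\le2U(0)\le2\|h\|$. By (5.1), $\bar q\pi_j|d_j|=(\bar q\,v_j\mathcal E_j/2)^{1/3}$. Hölder's inequality therefore yields
$$\sum_{t=1}^n|EhJ_t|\le(w\nu)^{1/3}\|h\|. \tag{5.3}$$

*Step 3: weights.* To obtain the exact constant, normalize $\|h\|^2=1/3$ and fix $r_0\in(0,1)$. For $y\ge|x|$ put $r(x,y)=y+\sqrt{y^2-x^2}$. Then $r(x,y)\ge|x|$ and $y=V_{r(x,y)}(x)$, and $V_r(x)$ is nondecreasing in $r$. Define
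$$\psi(x,y)=\big(\min\{1,\max\{r_0,r(x,y)\}\}\big)^{1/2}.$$
This function is uniformly continuous, and
$$\psi=\sqrt{r_0}+\int_{r_0}^1\mathrm I\{r(x,y)\ge r\}\frac{dr}{2\sqrt r},\qquad \frac1\psi=1+\int_{r_0}^1\mathrm I\{r(x,y)<r\}\frac{dr}{2r^{3/2}} .$$

Let $\Omega_j$ be the closed region between the two potentials of step $j$, over the base of its tent. These regions have disjoint interiors, areas $v_j$ and diameters at most $3|d_j|$. Put $\psi_j=\min_{\Omega_j}\psi$.

If $r(x,y)\ge r$ throughout $\Omega_j$, then step $j$ lies above $V_r$, so (5.2) applies to it. The part of $\bigcup\Omega_j$ where $r(x,y)<r$ has area at most $\int_{-r}^r(\min(U,V_r)-|x|)$. Consequently
$$\sum_j\Big(\psi_j\mathcal E_j+\iint_{\Omega_j}\frac1\psi\Big)\le2\sqrt{r_0}+\frac13+\int_{r_0}^1\frac{H(r)}{2\sqrt r}\,dr, \tag{5.4}$$
where
$$H(r)=\frac1r\int_{-r}^r(U-|x|)-\frac12\int_{\{U>V_r\}}(U'-V_r')^2 .$$

We claim that $H(r)\le(2-r)/3$ for $r\le1$. Integration by parts gives $r^{-1}\int_{-r}^r(U-|x|)=\int(|V_r'|-U'V_r')$. Also $\int(1-|V_r'|)^2=2r/3$. Hence, with $G=\frac12\int(1-U'^2)$,
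$$\frac1r\int_{-r}^r(U-|x|)-\frac12\int(U'-V_r')^2=G-\frac r3. \tag{5.5}$$
The function $u=(V_r-U)_+$ vanishes outside $[-r,r]$, so
$$\int u'(V_1-U)'=\int u'^2+\Big(\frac1r-1\Big)\int u\ \ge\int u'^2 .$$
By the Cauchy–Schwarz inequality, $\int u'^2\le\int(U'-V_1')^2$. Using (5.5) first at $r$ and then at $1$, we find
$$H(r)=G-\frac r3+\frac12\int u'^2\le\int_{-1}^1(U-|x|)+\frac13-\frac r3\le\frac{2-r}3 .$$
So the right side of (5.4) is at most $2\sqrt{r_0}+8/9$.

*Step 4: conclusion.* Choose $\delta=\delta(r_0)$ so that $\psi\le(1+r_0)\psi_j$ on $\Omega_j$ whenever $|d_j|\le\delta$. Since
$$2\sqrt2\,\bar q\,(\pi_j|d_j|)^{3/2}=2\sqrt{\mathcal E_jv_j}\le\psi_j\mathcal E_j+v_j/\psi_j,$$
we obtain
$$\sum_{|d_j|\le\delta}\bar q(\pi_j|d_j|)^{3/2}\le A(r_0):=\frac{(1+r_0)(8/9+2\sqrt{r_0})}{2\sqrt2}.$$
The other steps contribute at most $\sum v_j/\delta\le1/(3\delta)$ to $\sum\bar q\pi_j|d_j|$. By Hölder's inequality,
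$$|EhY_n|\le A(r_0)^{2/3}(w\nu)^{1/3}+1/(3\delta).$$
If $F_n>0$, take $h$ proportional to $E(Y_n\mid M_n)$, so that $F_n=3(EhY_n)^2$. As $r_0\to0$, $3A(r_0)^{4/3}\to3(8/81)^{2/3}=c_*$. This proves (i). ∎

**Proof of Theorem 3.1 (ii).** Put $b(t)=(9w\bar qt/8)^{1/3}$ and note that
$$\tfrac{16}{27}\,b(t)^2=c_*(w\bar qt)^{2/3}. \tag{5.6}$$
For every function $z$ of $M_n$ we have $F_n\ge(EzY_n)^2/Ez^2$. So it suffices to prove the following lemma.

**Lemma 5.1.** Under the assumptions of Theorem 3.1 (ii) there are a $w$-counter and functions $z_t=z_t(M_t)$ such that $Ez_t=0$ and, uniformly in $t\le n$,
$$|z_t|\le b(t)+o(a),\qquad Ez_t^2=\tfrac13b(t)^2+o(a^2),\qquad Ez_tY_t=\tfrac49b(t)^2+o(a^2). \tag{5.7}$$
Moreover, there are $\mathcal F_t$-measurable variables $0\le\Gamma_t\le ca^2$ with $E\Gamma_t=Ez_tY_t$ such that
$$E_{(\Delta)}z_t=\frac{\Delta}{1-q}E_{(\Delta)}\Gamma_t, \tag{5.8}$$
where $E_{(\Delta)}$ refers to inputs with parameter $q(1+\Delta)$.

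*Proof.* The counter maintains a real *position* $z$, determined by the state and the time. We use three operations.

- *Counting* at step $t$ adds $J_t$ to $z$. The decision to count is made before $I_t$ is seen.
- *Rounding* to a grid of mesh $\ell$ replaces $z$ at random by one of the two neighbouring grid points, preserving its mean. The error has variance at most $\ell^2/4$.
- *Shrinking* multiplies $z$ by a nonrandom number in $(0,1)$.

The last two take no time, because they can be merged with the preceding update. The *exposure* of a part of the program is $\bar q$ times its number of counting steps. Its *noise* is the expected sum of its squared rounding errors. Between shrinkings, $z$ is a martingale. There $Ez^2$ grows by the mean exposure plus the noise, and $EzY$ grows by the mean exposure.

Set
$$K=\lceil\log\nu\rceil,\quad k=\big\lfloor w(1-(\log K)^{-1/2})\big\rfloor,\quad W_j=kK^j,\quad T_j=W_j^2/K^3,\quad \ell_j=W_j/K^2 .$$
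Thus $\ell_j^2=T_j/K$, and $T_0\ge K$ for large $\nu$. Put $\tau_0=\lfloor T_0/\bar q\rfloor$ and $\tau_j=(K^2(K+2))^j\tau_0$.

*Step 1: routines.* For $0\le j\le K/\log K$ we construct a routine $\Pi_j$ lasting $\tau_j$ steps. From every starting position in $[0,W_j]$ it has these properties:

(a) the position stays in $[-W_j,2W_j]$;

(b) at each time it uses at most $k+2k/K+7+3jK^3$ states, the same for all starting positions;

(c) its exposure never exceeds $T_j$ and has mean at least $(1-3(j+1)/K)T_j$;

(d) its noise is at most $(j+1)T_j/K$.

By translation, $\Pi_j$ can be run on any window of length $W_j$.

The routine $\Pi_0$ rounds $z$ to an integer and then counts while $z\in(-k/K,k+k/K)$. On leaving this interval it rounds $z$ to an integer and stays idle. After $t$ steps the active positions belong to $\mathbb Z-tq$, and there are at most six idle positions. This gives (a) and (b). The noise is at most $1/2$, which gives (d). By Kolmogorov's inequality the probability of leaving is at most $(T_0+1/2)K^2/k^2\le2/K$. So the mean exposure is at least $(1-2/K)(T_0-1)$, which gives (c).

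Suppose $\Pi_j$ is given. A *sweep* over a fixed list of windows $[iW_j,(i+1)W_j)$ assigns to them consecutive time slots of $\tau_j$ steps. If the position at the start of the sweep lies in a listed window, the counter is *served*. It waits for that window's slot, runs $\Pi_j$ there, rounds to $\ell_j\mathbb Z$, and waits for the sweep to end. Otherwise it waits throughout.

A waiting counter stores a grid point and one bit, which records whether it has been served. A running counter stores only the state of $\Pi_j$, since the time identifies the window. The two numbers of states therefore add.

The routine $\Pi_{j+1}$ rounds to $\ell_j\mathbb Z$ and performs $K^2$ sweeps over the windows $i=-1,\dots,K$. Its positions lie in $[-2W_j,(K+2)W_j]$, which gives (a). It has at most $2((K+4)K^2+1)\le3K^3$ waiting states, which gives (b). Its noise is at most
$$K^2(j+1)T_j/K+(K^2+1)\ell_j^2/4\le(j+2)T_{j+1}/K,$$
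which is (d). Its exposure is at most $K^2T_j=T_{j+1}$. So the displacement always has second moment at most $2T_{j+1}=2W_j^2/K$. Missing a sweep requires a displacement of at least $W_j$, and thus has probability at most $2/K$. This gives (c).

*Step 2: the counter.* Take the largest $j\ge0$ with $W_j\le a/\sqrt K$, or $j=0$ if there is none. Since $w\ll a\ll\sqrt\nu$, we have $j\le K/\log K$. Dropping the index $j$,
$$W\ll a,\qquad a/W\le K^{3/2},\qquad \bar q\tau\sim TW/w .$$
Each service has mean exposure $(1-o(1))T$ and noise $o(T)$, uniformly in the starting position.

Put $\Theta=KT=W^2/K^2$ and $b_m=\sqrt{m\Theta}$. Start at $z=0$ and run *epochs* $m=1,2,\dots$ until time $n$. Epoch $m$ consists of $K$ sweeps. The $i$-th sweep is over the windows that meet $[-b_m\sqrt{i/K},\,b_m\sqrt{i/K}]$. At the end of the epoch, shrink $z$ by $\sqrt{m/(m+1)}$ and round it to $\ell\mathbb Z$. By (a), $|z|\le b_m+2W$ throughout epoch $m$.

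Epoch $m$ has $K\{(\frac43+o(1))b_m/W+O(1)\}$ slots. Hence the duration of the first $m$ epochs, multiplied by $w\bar q$, is $(\frac89+o(1))b_m^3+O(Wb_m^2)$. If $t\le n$ lies in epoch $m$, it follows that, uniformly,
$$b_m=b(t)+o(a). \tag{5.9}$$
In particular, the top level has $O(a/\ell)=O(K^{7/2})$ waiting states. Since $w\ge cK^4$, the total number of states is $k+O(w/\log K)$, which is at most $w$ for large $\nu$.

*Step 3: moments.* Let $Q_m$ and $R_m$ be the values of $Ez^2$ and $EzY$ at the start of epoch $m$. Let $L_m\in[0,\Theta]$ be the mean exposure of this epoch. Its noise is $o(\Theta)$, so
$$Q_{m+1}=\frac m{m+1}\big(Q_m+L_m+o(\Theta)\big),\qquad R_{m+1}=\sqrt{\frac m{m+1}}\,(R_m+L_m). \tag{5.10}$$

Let $m_0$ be the first index with $b_m\ge\sqrt{aW}$, and let $m\ge m_0$. Condition on the position $z$ at the start of epoch $m$. At the start of any one sweep, the position is within $W$ of $z$, except with probability at most $2\Theta/W^2=2/K^2$. Outside that event, sweep $i$ serves the counter if $|z|+W\le b_m\sqrt{i/K}$, and does not serve it if $|z|-2W>b_m\sqrt{i/K}$. Since $|z|\le b_m+2W$, the expected fraction of sweeps that serve it is $1-z^2/b_m^2+O(W/b_m+1/K)$. Thus, uniformly in $m\ge m_0$,
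$$L_m=\Theta\big(1-Q_m/b_m^2+o(1)\big). \tag{5.11}$$

Since $\Theta/b_m^2=1/m$, the first relation in (5.10) becomes
$$m(m+1)Q_{m+1}=(m-1)mQ_m+m^2\Theta(1+o(1)).$$
Here $m_0\to\infty$, and both $b_m^2$ and $Q_m$ are $o(a^2)$ for $m\le m_0$. Summation gives $Q_m=b_m^2/3+o(a^2)$ for all epochs up to time $n$.

By (5.11), $L_m=(2/3+o(1))\Theta$ uniformly over $b_m\ge\gamma a$, for each fixed $\gamma>0$. The earlier epochs have total exposure at most $\gamma^2a^2$. Hence
$$R_m=m^{-1/2}\sum_{i<m}\sqrt i\,L_i=\tfrac49b_m^2+o(a^2).$$
Inside an epoch both moments change by $O(\Theta)=o(a^2)$. Together with (5.9), this proves (5.7).

Finally, let $A_u$ indicate counting at step $u$. Then $z_t=\sum_{u\le t}\theta_{u,t}A_uJ_u$ plus a weighted sum of rounding errors, where all the weights are nonrandom and lie in $(0,1]$. Take $\Gamma_t=\bar q\sum_{u\le t}\theta_{u,t}A_u$. In epoch $m$ it is at most $m\Theta\le ca^2$. The relations $Ez_t=0$, $E\Gamma_t=Ez_tY_t$ and (5.8) follow because $A_u$ is $\mathcal F_{u-1}$-measurable and $E_{(\Delta)}J_u=q\Delta$. ∎

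We now return to the multinomial model. A *function of cell $l$* is a square integrable function of $(I_{t,l},\omega_{t,l})_{t\le n}$.

**Lemma 5.2.** Functions of two different cells $l,m$ have correlation at most
$$r_{lm}=\left(\frac{p_lp_m}{(1-p_l)(1-p_m)}\right)^{1/2}$$
in absolute value. If each is uncorrelated with all the inputs of its own cell, the bound is $r_{lm}^2$.

*Proof.* Averaging over the $\omega$'s preserves the covariance and does not increase the variances. Then expand the functions in the orthonormal products $\chi_{A,l}=\prod_{t\in A}(I_{t,l}-p_l)/\sqrt{p_l(1-p_l)}$. Both claims follow from $E\chi_{A,l}\chi_{A',m}=\mathrm I\{A=A'\}(-r_{lm})^{|A|}$. ∎

**Proof of Theorem 3.2.** We work under $H_0$, where $r_{lm}=1/(N-1)$ and $\nu\sim\lambda$. Since $\sum_lJ_{t,l}^2=1-q$, the statistic $\chi_N^2$ is an increasing affine function of
$$Z^0=\sum_t\sum_lY_{t-1,l}J_{t,l}.$$
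For $\mathcal F_{t-1}$-measurable vectors $D,D'$, the conditional covariance of $\sum_lD_lJ_{t,l}$ and $\sum_lD'_lJ_{t,l}$ is $N^{-1}\sum_lD_lD_l'-\bar D\bar D'$. Here bars denote averages over cells. As $\bar Y_t=0$, we get $\operatorname{Var}Z^0=\bar qn(n-1)/2\sim n\lambda/2$.

Let $S\in\mathcal S_w$. At each time, reveal first the cell of the particle and then the auxiliary variables. The conditional mean of the terms of cell $l$ from time $t$ on, given $\mathcal F_{t-1}$ and particle $t$, depends only on $(M_{t-1,l},I_{t,l})$. So revealing the particle produces a martingale increment $\sum_lD_t(M_{t-1,l})J_{t,l}$. We may centre $D_t$, because $\sum_lJ_{t,l}=0$.

These increments sum to a statistic $Z$ of the form (3.1). The other increments are orthogonal to $Z$ and $Z^0$. Thus $\operatorname{Cov}(S,Z^0)=\operatorname{Cov}(Z,Z^0)$ and $|\rho(S)|\le|\rho(Z)|$.

Lemma 5.2 gives $E\bar D_t^2\le2ED_t^2/N$. Therefore
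$$\operatorname{Var}Z=ns^2(1+O(1/N)),\qquad \operatorname{Cov}(Z,Z^0)=\sum_tED_t(M_{t-1})Y_{t-1}. \tag{5.12}$$
By the Cauchy–Schwarz inequality and Theorem 3.1 (i),
$$\rho^2(Z)\le\frac{2+o(1)}{n\lambda}\sum_{t<n}F_t\le\frac{2+o(1)}{n\lambda}\cdot\frac35c_*n(w\lambda)^{2/3}.$$
This is the asserted bound.

For the reverse inequality, let $Z^*$ be (3.1) with $D_t=z_{t-1}$ from Lemma 5.1. By (5.7), the two quantities in (5.12) are asymptotic to $\frac13\sum b(t)^2$ and $\frac49\sum b(t)^2$. By (5.6), $Z^*$ attains the bound. ∎

**Proof of Theorem 3.3.** For a set $A$ of times, write
$$\nu_A=\bar q|A|,\qquad Y_A=\sum_{t\in A}J_t,\qquad \Xi_A=\sum_{u<t;\ u,t\in A}J_uJ_t,$$
and put $\Xi=\Xi_{\{1,\dots,n\}}$. Let $S=\sum_lh(M_{n,l})$ with $Eh=0$. By (5.12), $\operatorname{Cov}(S,Z^0)=Eh\Xi/\bar q$, and so
$$\rho^2(S)=(2+o(1))\frac{(Eh\Xi)^2}{\lambda^2\,\operatorname{Var}S/N}. \tag{5.13}$$

*Lower bound.* Run the counter of Lemma 5.1 with $\lfloor w/2\rfloor$ states on the first half $A'$ of the times. Replace its final position $z'$ by a random sign $\epsilon$ with conditional mean $z'/(2a)$. Keep this sign while a fresh such counter runs on the second half $A''$, ending at $z''$. Take $h=\epsilon z''$. The two factors are independent and centred, so
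$$Eh\Xi=E\epsilon Y_{A'}\cdot Ez''Y_{A''}\ge ca^3 .$$
Lemma 5.2 gives $\operatorname{Var}S\le2N\|h\|^2\le cNa^2$. By (5.13), $\rho^2(S)\ge ca^4/\lambda^2$, as required.

*Upper bound, Step 1.* We show that every $w$-counter and every centred $h(M_n)$ satisfy
$$|Eh\Xi|\le10(w\nu)^{2/3}\|h\|. \tag{5.14}$$
Add idle steps so that the length becomes a power of two, less than $2n$. This leaves $Eh\Xi$ unchanged. Now $\Xi=\sum Y_{A'}Y_{A''}$, where the sum is over dyadic intervals with left half $A'$ and right half $A''$.

Let these halves end at times $u$ and $t$. The variable $\beta=E(hY_{A''}\mid\mathcal F_u)$ is a function of $M_u$. Applying (5.3) on $A''$, conditionally on $M_u$, gives $\|\beta\|\le(w\nu_{A''})^{1/3}\|g_t-g_u\|$. Applying it on $A'$, conditionally on the state at the start of $A'$, gives $|E\beta Y_{A'}|\le(w\nu_{A'})^{1/3}\|\beta\|$.

Generation $j\ge0$ has $2^j$ intervals, with $\nu_{A'}=\nu_{A''}\le2^{-j}\nu$. Its increments $g_t-g_u$ are orthogonal. So it contributes at most $(w\nu)^{2/3}2^{-2j/3}2^{j/2}\|h\|$. Summing over $j$ proves (5.14).

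*Step 2.* The linear part of $h$ cancels in $S$, so $\operatorname{Var}S$ may be much smaller than $N\|h\|^2$. Put
$$\hat h_t=EhJ_t/\bar q,\qquad h_1=\sum_t\hat h_tJ_t,\qquad \sigma=\|h-h_1\|.$$
The copies of $h_1$ sum to zero over the cells. By the second part of Lemma 5.2, $\operatorname{Var}S\ge(1-o(1))N\sigma^2$, and $S$ is constant if $\sigma=0$. By (5.13), it remains to prove
$$|Eh\Xi|\le ca^2\sigma. \tag{5.15}$$

Let $\mathcal G_A$ be generated by the inputs outside $A$. Given $\mathcal G_A$, we have a $w$-counter with inputs in $A$, since the other transitions can be merged with adjacent updates. Also
$$E\operatorname{Var}(h\mid\mathcal G_A)\le\sigma^2+\bar q\sum_{t\in A}\hat h_t^2. \tag{5.16}$$
Hence (5.3) gives, for every $A$,
$$\bar q\sum_{t\in A}|\hat h_t|\le(w\nu_A)^{1/3}\Big(\sigma+\big(\bar q\sum_{t\in A}\hat h_t^2\big)^{1/2}\Big). \tag{5.17}$$

Let $c_0\ge512$ be a large absolute constant, and put $i_0=2+\lceil\log_2w\rceil$. Order the times by decreasing $|\hat h_t|$. Cut this list into groups $A_1,A_2,\dots$ of sizes $n_i=2^{(i-i_0)_+}\lceil c_0w^2/\bar q\rceil$, the last one possibly incomplete. Put $\beta_i=\sqrt{\bar qn_i}\max_{A_i}|\hat h_t|$, with $\beta_i=0$ for empty groups. Applying (5.17) to $A_i$ gives
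$$\beta_{i+1}\le\sqrt2\Big(\frac{w^2}{\bar qn_i}\Big)^{1/6}(\sigma+\beta_i)\le\tfrac12\,2^{-(i-i_0)_+/6}(\sigma+\beta_i). \tag{5.18}$$

To start this recursion, note that $h$ takes at most $w$ values and $P\{|h-h_1|\le2\sigma\}\ge3/4$. So some interval of length $4\sigma$ contains $h_1$ with probability at least $3/(4w)$. If $\max_{A_2}|\hat h_t|>4\sigma$, then $|\hat h_t|>4\sigma$ on all of $A_1$. Assertion 1 then bounds that probability by $c/(w\sqrt{c_0})$, a contradiction for large $c_0$. Therefore $\beta_2\le cw\sigma$.

By (5.18), $\beta_i\le\sigma+2^{2-i}\beta_2\le c\sigma$ for $i\ge i_0$. A second use of (5.18) gives $\sum_{i\ge i_0}\beta_i^2\le c\sigma^2$. Take $A=\bigcup_{i\ge i_0}A_i$. By (5.16) and the assumption $w\le\sqrt\lambda/\log\lambda$,
$$E\operatorname{Var}(h\mid\mathcal G_A)\le c\sigma^2,\qquad \nu_{A^c}\le cw^2\log w\le ca^2 .$$

Now write $\Xi=\Xi_{A^c}+Y_{A^c}Y_A+\Xi_A$. The first term is orthogonal to $h_1$, so $|Eh\Xi_{A^c}|\le\sigma\nu_{A^c}$. Conditioning on $\mathcal G_A$ and using (5.3), we get $|EhY_{A^c}Y_A|\le c\sqrt{\nu_{A^c}}\,a\sigma$. In the same way (5.14) gives $|Eh\Xi_A|\le ca^2\sigma$. This proves (5.15). ∎

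**Proof of Theorem 3.4.** Let $|\Delta|\le\max|\Delta_l|$. The chi-square divergence between the laws of one cell's inputs with parameters $q(1+\Delta)$ and $q$ is $(1+q\Delta^2/(1-q))^n-1\to0$. So, uniformly over bounded functions $\phi$ of one cell,
$$E_{(\Delta)}\phi-E_0\phi=o(\sup|\phi|). \tag{5.19}$$

(i) Write $D_{t,l}=D_t(M_{t-1,l})$ and
$$Z=\sum_t\xi_t+\sum_lq\Delta_l\sum_tD_{t,l},\qquad \xi_t=\sum_lD_{t,l}(I_{t,l}-p_l). \tag{5.20}$$
By Lemma 5.2, for large $n$ the variance of a sum of functions of distinct cells is at most three times the sum of their variances. So the second term of $Z$ has variance at most $3\sum_l(\Delta_l\lambda Bs)^2=o(ns^2)$.

The $\xi_t$ are martingale differences bounded by $2Bs$. The sum of their conditional variances is
$$\Sigma=\sum_lp_l\sum_tD_{t,l}^2-\sum_t\Big(\sum_lp_lD_{t,l}\Big)^2 .$$
By (5.19) and Lemma 5.2, the first sum has mean $(1+o(1))ns^2$ and variance $O(n^2s^4/N)$, and the second has mean $o(ns^2)$. Assertion 3 gives asymptotic normality. The case $\Delta_l\equiv0$ covers $H_0$.

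Under $H_0$, Assertion 2 and Hoeffding's lemma give
$$E_0\exp\Big\{u\sum_l(\phi_l-E_0\phi_l)\Big\}\le e^{Nu^2}$$
for all real $u$, whenever $\phi_l$ is a function of cell $l$ with $|\phi_l|\le1$. This controls the first sum in $\Sigma$. It also gives $E_0\exp(cN\bar D_t^2/s^2)\le2$ for a small $c=c(B)$. By convexity, the same bound holds with $\bar D_t^2$ replaced by its average over $t$. So for each $\gamma>0$ the event $\Omega=\{|\Sigma/(ns^2)-1|>\gamma\}$ has probability at most $4e^{-c(\gamma,B)N}$.

Fix a real $\theta$ and put $u=\theta x/(s\sqrt n)$. Since $|u\xi_t|\to0$ uniformly,
$$\Psi(u):=\sum_t\log E_0(e^{u\xi_t}\mid\mathcal F_{t-1})=\tfrac12u^2\Sigma\,(1+o(1)).$$
As $\Sigma\le B^2ns^2$, both $\Psi(u)$ and $\Psi(2u)$ lie in $[0,cx^2]$. The variable $\mathcal L=e^{uZ-\Psi(u)}$ has mean one, and $E_0\mathcal L^2\le E_0e^{2uZ}\le e^{cx^2}$. Since $x^2\ll N$, the Cauchy–Schwarz inequality shows that $\Omega$ contributes $o(1)$ both to $E_0\mathcal L$ and to $E_0\mathcal Le^{\Psi(u)}$. Letting $\gamma\to0$, we get $x^{-2}\log E_0e^{\theta x\tilde Z}\to\theta^2/2$. Assertion 4 completes (i).

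(ii) By (5.20), $E_1Z=q\sum_l\Delta_l\sum_tE_{(\Delta_l)}D_t$. With $q'=q(1+\Delta)$,
$$\frac d{d\Delta}E_{(\Delta)}D_t=\frac q{q'(1-q')}\,E_{(\Delta)}\Big[D_t\sum_{u<t}(I_u-q')\Big].$$
Apply Theorem 3.1 (i) with parameter $q'$, and use (5.19). The absolute value of this derivative is, uniformly, at most
$$\big(E_0D_t^2+o(s^2)\big)^{1/2}\big(c_*(wqt)^{2/3}+o(a^2)\big)^{1/2}.$$
Integrate from $0$ to $\Delta_l$, using $E_0D_t=0$, and apply the Cauchy–Schwarz inequality to the sum over $t$. This gives
$$x_N^2\le(1+o(1))\,\tfrac35c_*n(w\lambda)^{2/3}\varepsilon^2(N),$$
which is (3.2).

(iii) Take $Z^*$ from the proof of Theorem 3.2. By (5.7), $s^2\sim b(n)^2/5$, so its scores are bounded with $B=3$ for large $n$. By (5.8) and (5.19), $E_{(\Delta)}z_t=\Delta\{\frac49b(t)^2+o(a^2)\}$. Hence $E_1Z^*\sim\frac49\varepsilon(N)\sum b(t)^2$, while $ns^2\sim\frac13\sum b(t)^2$. Equality in (3.2) follows from (5.6). ∎

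## Appendix

**Assertion 1** (Kolmogorov–Rogozin inequality; Rogozin (1961)). Let $Q(\xi,L)=\sup_xP\{x\le\xi\le x+L\}$. There is an absolute constant $c$ such that, for independent $\xi_t$ and $L>0$,
$$Q\Big(\sum_t\xi_t,L\Big)\le c\Big(\sum_t\big(1-Q(\xi_t,L)\big)\Big)^{-1/2}.$$

**Assertion 2.** If $\phi_l\ge0$ is a function of cell $l$, then $E_0\prod_l\phi_l\le\prod_l(E_0\phi_l^2)^{1/2}$.

Carlen, Lieb and Loss (2006) proved that $E\prod_lf_l(\pi(l))\le\prod_l\|f_l(\pi(l))\|$ for a uniform random permutation $\pi$. The indicators $\mathrm I\{\pi(l)=1\}$ have the joint law of the inputs produced by one particle. Apply the inequality to particles $n,n-1,\dots,1$ in turn, with the $\omega$'s fixed. Then average over the $\omega$'s, using their independence and Jensen's inequality.

**Assertion 3** (Hall and Heyde (1980), Corollary 3.1). Consider an array of martingale differences bounded by constants that tend to zero. If the row sums of the conditional variances tend to one in probability, then the row sums are asymptotically standard normal.

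**Assertion 4** (Gärtner–Ellis theorem; Dembo and Zeitouni (1998), Theorem 2.3.6). If $x_n\to\infty$ and $x_n^{-2}\log Ee^{\theta x_n\xi_n}\to\theta^2/2$ for every real $\theta$, then $-\log P\{\xi_n>x_n\}\sim x_n^2/2$.

## References

Berg, T., Ordentlich, O. and Shayevitz, O. (2022). On the memory complexity of uniformity testing. *Proc. COLT*, PMLR 178, 3506–3523.

Braverman, M., Garg, S. and Woodruff, D.P. (2020). The coin problem with applications to data streams. *Proc. 61st FOCS*.

Braverman, M., Garg, S. and Zamir, O. (2021). Tight space complexity of the coin problem. *Proc. 62nd FOCS*.

Canonne, C.L. and Yang, J.Q. (2023). Simpler distribution testing with little memory. arXiv:2311.01145.

Carlen, E., Lieb, E.H. and Loss, M. (2006). An inequality of Hadamard type for permanents. *Methods Appl. Anal.* 13, 1–18.

Chacon, R.V. and Walsh, J.B. (1976). One-dimensional potential embedding. *Séminaire de Probabilités X*, Lecture Notes in Math. 511, 19–23.

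Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Diakonikolas, I., Gouleakis, T., Kane, D.M. and Rao, S. (2019). Communication and memory efficient testing of discrete distributions. *Proc. COLT*; arXiv:1906.04709.

Gupta, S. and Price, E. (2022). Sharp constants in uniformity testing via the Huber statistic. arXiv:2206.10722.

Hall, P. and Heyde, C.C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Ivchenko, G.I. and Mirakhmedov, S.M. (1995). Large deviations and intermediate efficiency of decomposable statistics in a multinomial scheme. *Math. Methods Statist.* 4, 294–311.

Mirakhmedov, S.M. (2022a). On the asymptotic properties of a certain class of goodness-of-fit tests associated with multinomial distributions. arXiv preprint, September 2022.

Mirakhmedov, S.M. (2022b). On the intermediate asymptotic efficiency of goodness-of-fit tests in multinomial distributions. *ESAIM: Probab. Stat.* 26, 473–494.

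Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009). Maximum overhang. *Amer. Math. Monthly* 116, 763–787.

Rogozin, B.A. (1961). An estimate for concentration functions. *Theory Probab. Appl.* 6, 94–97.
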